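# Local Node Differential Privacy for Scale-Free Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitting a power law to the degrees is one of the most common steps in learning a model of a network. In a sparse network, however, the known algorithms for local node differential privacy have error larger than the tail they are meant to measure. Whether interaction helps in this privacy model was left open when the model was introduced.

We show that it does, and that each additional round helps. With $r$ rounds, the exponent $\tau$ of a power law can be learned if $\tau<3-2^{1-r}$ and cannot be learned if $\tau>3-2^{1-r}$. Thus one round fails throughout the scale-free range $2<\tau<3$, interaction succeeds throughout it, and no number of rounds succeeds beyond it. In this range we determine the optimal rate for every $r$, up to logarithmic factors. Our protocol lets the nodes certify, by private votes, that few of them are sensitive to the next query. Our lower bounds hold for arbitrary protocols.

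## 1 Introduction

The degrees of many networks are modeled by a power law: the fraction $F(t)$ of nodes with degree at least $t$ decays like $t^{1-\tau}$. Reported exponents typically lie between 2 and 3 [1, 5]. When the nodes are people, we would like to learn such a model while hiding all of any one person's relationships. This guarantee is called *node differential privacy* [9, 17]. A trusted curator can provide it and still estimate a polynomially decaying degree distribution with polynomially small error [17, 18].

Often there is no trusted curator, and each node knows only its own neighbors. Raskhodnikova, Smith, Wagaman and Zavyalov [19] recently introduced *local* node privacy for this setting. The difficulty is that one person appears in everybody's input, so every report must contain noise that protects the other nodes. The noninteractive algorithm of [19] estimates $F$ with additive error $\tilde O(1/s+1/\sqrt n)$, if degrees may be misplaced by $s$.

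This guarantee says nothing about the tail of a sparse network. If the average degree is bounded, Markov's inequality already gives $F(s)=O(1/s)$. One might hope to do better by returning to the nodes with further questions. But for counting edges in sparse graphs and for estimating an Erdős–Rényi parameter, a constant number of rounds does not help, and the power of interaction is posed as an open question in [19, Section 1.4].

We answer this question by determining what each round of interaction is worth for learning the tail of the degree distribution.

### 1.1 Our Results and Techniques

Our results are governed by the numbers
$$a_r=2-2^{1-r},\qquad \tau_r=1+a_r .$$
We write $r=\infty$ when the number of rounds is unrestricted, with $a_\infty=2$ and $\tau_\infty=3$. In asymptotic statements $\varepsilon\in(0,1]$ is fixed, $\delta=n^{-c}$ for a fixed $c>1$, and tildes hide powers of $\log n$. Privacy is always required on all graphs.

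We first consider estimating the tail at a single scale.

**Theorem 1.1** (Degree Tails, Informal Version of Corollary 5.2). *Let $1\le s\le\sqrt n$. The smallest $\alpha$ for which an $r$-round locally node private protocol can guarantee*
$$\tfrac12F(3s)-\alpha\ \le\ \hat F\ \le\ 2F(s)+\alpha$$
*is $\tilde\Theta(s^{-a_r}+n^{-1/2})$. The bound for $r=\infty$ is attained in $O(\log\log n)$ rounds.*

The first term is $1/s$ for one round, $1/s^{3/2}$ for two, and $1/s^2$ in the limit. To our knowledge this is the first separation between interactive and noninteractive local node privacy. It also separates $r$ rounds from $r+1$ rounds by a polynomial factor, for every $r$.

The protocol uses the fact that only nodes with degree near a threshold can reveal anything about their neighbors. A private vote bounds the number of such nodes. The next vote, on a narrower window, can then use less noise.

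The lower bound runs this reasoning backwards. If the first $r-1$ rounds cannot rule out a certain population of high-degree nodes, then round $r$ must add enough noise to be private in its presence. That noise hides a smaller population for one more round. The conclusion (Theorem 5.1) is that $r$ rounds cannot notice randomly added edges whose degrees have a small moment of order $a_r$.

We then apply both results to power laws.

**Theorem 1.2** (Power Laws, Informal Version of Theorem 6.2). *Consider a random graph with power-law exponent $\tau>2$. If $\tau>\tau_r$, no $r$-round locally node private protocol estimates $\tau$ consistently. If $\tau<\tau_r$, the optimal error is $\tilde\Theta(n^{-e(\tau,r)})$, where*
$$e(\tau,r)=\min\left\{\frac{3-\tau}{2\tau+2},\ \frac{\tau_r-\tau}{2\tau_r-2}\right\}.$$

For example, take $\tau=2.6$. Two rounds cannot learn the exponent, however large the graph is. Three rounds achieve error about $n^{-3/70}$. Four achieve about $n^{-1/18}$, and further rounds do not improve this exponent.

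We do not resolve the boundary case $\tau=\tau_r$, the logarithmic factors, or the optimal dependence on $\varepsilon$.

### 1.2 Related Work

The closest work is [19]. For $r=1$, our protocol is essentially its blurred threshold query with Gaussian noise. Its "splicing" lower bound shows that $O(1)$ rounds cannot distinguish the empty graph from a random graph of maximum degree a small multiple of $1/\varepsilon$. Our Lemma B.2 adapts that argument's comparison with unions of stars. Splicing gives the same asymptotic bound for every constant number of rounds, so separating rounds needs a further argument. Later work studies subgraph counting under local node privacy [20], and interaction under the weaker notion of local *edge* privacy [4]. Degree distributions in the central model are studied in [10, 17, 18].

Privately bounding a data-dependent sensitivity before adding noise goes back to Dwork and Lei [8]. Sun et al. [21] do so for decentralized subgraph counts under edge privacy, and Biswas et al. [2] repeatedly shrink a confidence region for private mean estimation. Private votes against a ladder of thresholds, whose outcome controls later privacy spending, were used in the local model by Joseph, Roth, Ullman and Waggoner [15].

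For tabular data, interaction is known to help [13, 14, 16]. Those lower bounds use the fact that users hold separate inputs, which fails for graphs. Our proof uses Hellinger processes [11], an inequality of Jayram [3, 12], and the contraction of mixtures under local privacy [7].

## 2 Local Node Differential Privacy

The input is a simple undirected graph on $[n]$, and node $u$ holds its list of neighbors $N_u$. A protocol begins with public coins $\pi_0$. In round $j$, each node $u$ independently publishes a message drawn from a distribution $M_{u,j}(N_u,\pi_{<j})$, where $\pi_{<j}$ is everything published earlier. This covers nodes that keep private state, by conditioning on their earlier messages. We write $P_G$ for the law of the whole transcript on the graph $G$.

Two graphs are *node neighbors* if they differ only in edges incident to one node. Two distributions are $(\varepsilon,\delta)$-*indistinguishable* if $P(S)\le e^\varepsilon P'(S)+\delta$ and $P'(S)\le e^\varepsilon P(S)+\delta$ for all events $S$.

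**Definition 2.1.** A protocol is $(\varepsilon,\delta)$-*locally node differentially private* (LNDP) if $P_G$ and $P_{G'}$ are $(\varepsilon,\delta)$-indistinguishable for all node neighbors $G,G'$.

For one round this is the definition of [19]. As in the definitions for tabular data [13] and edge privacy [6], the requirement applies to the whole transcript, and the parties follow the protocol.

We use two standard facts. Privacy parameters add when independent protocols run in parallel. Also, graphs that differ at $k$ nodes give $(k\varepsilon,ke^{k\varepsilon}\delta)$-indistinguishable transcripts (*group privacy*).

## 3 Overview: The NARROW Algorithm

Suppose we want the fraction of nodes with degree above $t$. Each node can evaluate a ramp that rises from 0 to 1 over $w$ consecutive degrees, and publish the value with Gaussian noise.

Rewiring one node changes its own value by at most 1 and every other value by at most $1/w$. The noise must therefore have standard deviation about $\sqrt{1+n/w^2}$, and the average report has error about $n^{-1/2}+1/w$.

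This calculation assumes that every node sits on the ramp. If only a fraction $U$ do, the second term can be reduced to $\sqrt U/w$. We cannot simply assume that $U$ is small, since privacy must hold on every graph.

**Voting on the window.** Instead the nodes first vote on whether they are near the ramp. The vote must be private too, so it uses a trapezoid with two ramps of its own. It costs error $1/w$. If the window is nearly empty, it therefore certifies $U\approx1/w$, and the final query has error $w^{-3/2}$.

The vote can in turn be preceded by a vote on a wider window. With nested windows, the certified fractions follow the recursion
$$U_j\approx\sqrt{U_{j-1}}/w,\qquad U_0=1,$$
whose solution is $U_j\approx w^{-a_j}$.

Later rounds are not private in isolation. The transcript is private because, on a graph where their noise would be too small, the earlier votes almost never select that noise.

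## 4 NARROW: A Single Threshold

### 4.1 The NARROW Algorithm

Write $\mathrm{clip}(z)=\min\{1,\max\{0,z\}\}$.

> **Algorithm 1: NARROW**
>
> **Input:** threshold $t$, rounds $r$, width $s\ge2r$, privacy parameters $\varepsilon\le1$ and $\delta\le1/2$.
>
> 1. Set $w=s/(2r)$, $\kappa=\sqrt{2\ln(4r/\delta)}$ and $U_0=1$.
> 2. Define the votes $\phi_j(x)=\mathrm{clip}\big(2(r-j)+1-|x-t|/w\big)$ for $1\le j<r$, and the final query $\phi_r(x)=\mathrm{clip}((x-t)/w)$.
> 3. For $j=1,\dots,r$:
>    - Set $\sigma_j=\frac{2\kappa\sqrt r}{\varepsilon}\sqrt{1+nU_{j-1}/w^2}$ and $e_j=\kappa\sigma_j/\sqrt n$.
>    - Each node $u$ publishes $y_{u,j}=\phi_j(|N_u|)+\mathcal N(0,\sigma_j^2)$.
>    - Set $U_j=\mathrm{clip}\big(\frac1n\sum_uy_{u,j}+e_j\big)$.
> 4. Output $\hat F=U_r$.

We start with privacy. Full proofs for this section are in Appendix A.

**Theorem 4.1.** *NARROW is $(\varepsilon,\delta)$-LNDP.*

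*Proof Sketch.* If one edge can change a node's value in round $j$, that node had value 1 in round $j-1$. With high probability there are at most $nU_{j-1}$ such nodes. The privacy loss is then at most that of $r$ properly calibrated Gaussian mechanisms. ∎

### 4.2 Accuracy Guarantee

Let
$$p_j=\frac1n\sum_u\phi_j(|N_u|),\qquad \Lambda=\frac{4\sqrt r\ln(4r/\delta)}{\varepsilon},\qquad \xi=\frac{2r\Lambda}{s}.$$
Note that $F(t+s)\le p_r\le F(t)$.

**Theorem 4.2.** *Let $\beta$ be the fraction of nodes with degree in $(t-s,t+s)$. With probability at least $1-\delta$,*
$$0\le\hat F-p_r\le8\left(\frac{\Lambda}{\sqrt n}+\xi\sqrt\beta+\xi^{a_r}\right).$$

*Proof Sketch.* Each vote gives $U_j\le\beta+2e_j$, and $e_{j+1}\le\Lambda/\sqrt n+\xi\sqrt{U_j}$. Induction and the identity $a_{j+1}=1+a_j/2$ give the bound. ∎

For $r=\lceil\log_2\log_2n\rceil+1$ and $s\le n$, we have $\xi^{a_r}\le2\xi^2$. We use this number of rounds in all upper bounds for $r=\infty$.

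## 5 Lower Bounds

Our hard instances add random edges to a base graph. Let $L,R\subseteq[n]$ be disjoint with $|L|\le|R|=m$, and let $\mu$ be a law on $\{0,1,2,\dots\}$. In a *$\mu$-layer* on $(L,R)$, each $u\in L$ independently draws $D\sim\mu$ and links to $D$ independent uniform nodes of $R$. Repeated edges are merged.

For two such laws we define, with $0/0=0$,
$$\|\mu\|_\nu^2=\sum_{k\ge0}\frac{\mu(D>k)^2}{\nu(k)}.$$

**Theorem 5.1.** *For every $\varepsilon>0$ there is a constant $C$ with the following property. Take an $(\varepsilon,\delta)$-LNDP protocol with $n\delta\le1$, a graph $G_0$, and a $\mu$-layer $H$. Let*
$$\mathrm{Adv}=\mathrm{TV}\big(P_{G_0},\ \mathbb E_HP_{G_0\cup H}\big),\qquad \zeta_\mu=\mathbb E_\mu D+n\delta .$$

*(a) If the protocol has $r$ rounds, then $\mathrm{Adv}\le Cr\,(\mathbb E_\mu D^{a_r}+n\delta)^{1/3}$.*

*For any number of rounds:*

*(b) $\mathrm{Adv}\le C(\mathbb E_\mu D^2+n\delta)^{1/3}$.*

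*(c) $\mathrm{Adv}\le C(n\,\mu(D>0)^2+\zeta_\mu)^{1/2}$.*

*(d) If $G_0$ is itself a $\lambda$-layer on $(L_0,R)$, and $L$ consists of the nodes of $L_0$ that drew 0, then $\mathbb E_{G_0}\mathrm{Adv}\le C(\|\mu\|_\lambda^2+\zeta_\mu)^{1/2}$.*

*Proof Sketch.* The nodes of $R$ gain so few edges that we may erase these from their inputs. The remaining inputs are independent.

We define the *energy* of the protocol at a law $\nu$ as the total sensitivity of the messages to one extra edge, when lists are drawn as in a $\nu$-layer. Privacy bounds this sensitivity when a $\nu$-layer is really present. If the rounds so far cannot detect that layer, the bound also holds in its absence, through the next round. Bounded energy at $\nu$ in turn hides every $\mu$ with small $\|\mu\|_\nu$.

Finally, if $\mu$ has a small moment of order $a_r$, then $\|\mu\|_\nu$ is small for some $\nu$ with a small moment of order $a_{r-1}$. Appendix B has the details. ∎

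Say that a protocol has *error $\alpha$ at scale $s$* if on every graph, with probability at least $2/3$, its output lies in $[\frac12F(3s)-\alpha,\ 2F(s)+\alpha]$.

**Corollary 5.2.** *Fix $r\in\{1,2,\dots,\infty\}$. For $1\le s\le\sqrt n$, some $r$-round $(\varepsilon,\delta)$-LNDP protocol has error $\tilde O(s^{-a_r}+n^{-1/2})$ at scale $s$. Every such protocol has error $\Omega(s^{-a_r}+n^{-1/2})$.*

## 6 An Application to Power Laws

### 6.1 Setting Overview

Split $[n]$ into $L$ and $R$ with $|L|=\lfloor n/2\rfloor$. Let $\mathcal G(n,\tau)$ be the $\mu_\tau$-layer on $(L,R)$, where
$$\mu_\tau(D\ge k)=(k+1)^{1-\tau}.$$
We state rates in this one-parameter model. The lower bounds then apply to every family of graphs that contains it. We also prove consistency on all graphs with a power-law tail.

### 6.2 Details and Privacy Guarantee

Let $J=\lceil\log_2n\rceil$. For each power of two $s\in[2r,\sqrt n]$, run NARROW with threshold $2s$, width $s$ and privacy parameters $(\varepsilon/J,\delta/J)$. All copies run in parallel. Call their outputs $\hat F_s$.

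Let $s_0$ be the power of two nearest $n^{1/5}$, and form the pilot estimate
$$\tilde\tau=1-\ln\hat F_{s_0}/\ln s_0 .$$
Then set $\tilde b=\min\{a_r,(\tilde\tau+1)/2\}$, let $s_1$ be the power of two nearest $n^{1/(2\tilde b)}$, and output
$$\hat\tau=1+\log_2(\hat F_{s_1}/\hat F_{2s_1}).$$
If any quantity is undefined, the output is arbitrary. Theorem 4.1 and composition give the following.

**Theorem 6.1.** *This $r$-round protocol is $(\varepsilon,\delta)$-LNDP.*

### 6.3 Accuracy Guarantee

For a given protocol, let $\mathrm{TV}_n(\tau,\tau')$ be the total variation distance between its transcript laws under $\mathcal G(n,\tau)$ and $\mathcal G(n,\tau')$. Recall $e(\tau,r)$ from Theorem 1.2.

**Theorem 6.2.** *Fix $r\in\{1,2,\dots,\infty\}$ and $\tau$.*

*(i) Let $1<\tau<\tau_r$. On any graphs with $F(t)=\Theta(t^{1-\tau})$ for $1\le t\le n^{1/4}$, we have $|\tilde\tau-\tau|=O(1/\log n)$ with probability $1-o(1)$.*

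*(ii) Let $2<\tau<\tau_r$. On $\mathcal G(n,\tau)$, we have $|\hat\tau-\tau|=\tilde O(n^{-e(\tau,r)})$ with probability $1-o(1)$.*

*(iii) Let $2<\tau<\tau_r$ and $\theta=n^{-e(\tau,r)}/\ln^2n$. Every $r$-round $(\varepsilon,\delta)$-LNDP protocol has $\mathrm{TV}_n(\tau,\tau+\theta)=o(1)$.*

*(iv) Let $\tau>\tau_r$ and $0<\theta\le1$. Every $r$-round $(\varepsilon,\delta)$-LNDP protocol has $\mathrm{TV}_n(\tau,\tau+\theta)\le O(\theta^{1/3})+o(1)$. In particular, no estimator is consistent on a neighborhood of $\tau$.*

*Proof Sketch.* Let $b=\min\{a_r,(\tau+1)/2\}$. At scale $s$ the tail has size $s^{1-\tau}$, and NARROW has error about $s^{-b}+n^{-1/2}$. The relative error is smallest at $s=n^{1/(2b)}$.

For the lower bounds, we build both power laws from a common base graph by adding layers. Added degrees below this scale are hidden by part (a), (b) or (d) of Theorem 5.1, and those above it by part (c). See Appendix C. ∎

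## References

[1] A.-L. Barabási and R. Albert. Emergence of scaling in random networks. *Science*, 1999.

[2] S. Biswas, Y. Dong, G. Kamath and J. Ullman. CoinPress: Practical private mean and covariance estimation. *NeurIPS*, 2020.

[3] M. Braverman, A. Garg, T. Ma, H. Nguyen and D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*, 2016.

[4] X. Chen and P. Peng. The power of interaction in locally edge-private subgraph counting. arXiv:2611.05038, 2026.

[5] A. Clauset, C. Shalizi and M. Newman. Power-law distributions in empirical data. *SIAM Review*, 2009.

[6] L. Dhulipala, Q. Liu, S. Raskhodnikova, J. Shi, J. Shun and S. Yu. Differential privacy from locally adjustable graph algorithms. *FOCS*, 2022.

[7] J. Duchi, M. Jordan and M. Wainwright. Local privacy and statistical minimax rates. *FOCS*, 2013.

[8] C. Dwork and J. Lei. Differential privacy and robust statistics. *STOC*, 2009.

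[9] C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

[10] M. Hay, C. Li, G. Miklau and D. Jensen. Accurate estimation of the degree distribution of private networks. *ICDM*, 2009.

[11] J. Jacod and A. Shiryaev. *Limit Theorems for Stochastic Processes*. Springer, 2003.

[12] T. S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. *RANDOM*, 2009.

[13] M. Joseph, J. Mao, S. Neel and A. Roth. The role of interactivity in local differential privacy. *FOCS*, 2019.

[14] M. Joseph, J. Mao and A. Roth. Exponential separations in local differential privacy. *SODA*, 2020.

[15] M. Joseph, A. Roth, J. Ullman and B. Waggoner. Local differential privacy for evolving data. *NeurIPS*, 2018.

[16] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova and A. Smith. What can we learn privately? *FOCS*, 2008.

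[17] S. Kasiviswanathan, K. Nissim, S. Raskhodnikova and A. Smith. Analyzing graphs with node differential privacy. *TCC*, 2013.

[18] S. Raskhodnikova and A. Smith. Lipschitz extensions for node-private graph statistics and the generalized exponential mechanism. *FOCS*, 2016.

[19] S. Raskhodnikova, A. Smith, C. Wagaman and A. Zavyalov. Local node differential privacy. *FOCS*, 2026. arXiv:2602.15802.

[20] S. Raskhodnikova, A. Smith, C. Wagaman and A. Zavyalov. Subgraph counting with local node differential privacy. arXiv:2610.22278, 2026.

[21] H. Sun, X. Xiao, I. Khalil, Y. Yang, Z. Qin, H. Wang and T. Yu. Analyzing subgraph statistics from extended local views with decentralized differential privacy. *CCS*, 2019.

## A Missing Proofs from Section 4

Fix the input graph $G$. Given the earlier rounds, the average report in round $j$ is Gaussian with mean $p_j$ and standard deviation $e_j/\kappa$. It misses $p_j$ by more than $e_j$ with probability at most $2e^{-\kappa^2/2}=\delta/(2r)$. So with probability at least $1-\delta/2$,
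$$p_j\le U_j\le p_j+2e_j\quad\text{for all }1\le j\le r.\tag{1}$$

**Proof of Theorem 4.1.** Let $G'$ differ from $G$ at node $v$. The value of $\phi_j$ at $v$ changes by at most 1. Every other degree changes by at most 1, so every other value changes by at most $1/w$.

The function $\phi_j$ is constant on each side of the interval $|x-t|\le(2(r-j)+1)w$. Since $w\ge1$, a node $u\ne v$ whose value changes has degree in $G$ within $2(r-j+1)w$ of $t$. For $j\ge2$ this implies $\phi_{j-1}(|N_u|)=1$. With $p_0=1$, the mean vectors of round $j$ under $G$ and $G'$ are therefore at squared Euclidean distance at most $1+np_{j-1}/w^2$.

Let $c_j$ be that distance divided by $\sigma_j$. It is determined before round $j$. Under $P_G$,
$$\ln\frac{dP_G}{dP_{G'}}=\sum_j\left(c_jZ_j+c_j^2/2\right),$$
where each $Z_j$ is standard normal given the past.

Put $\bar c_j=\min\{c_j,\varepsilon/(2\kappa\sqrt r)\}$. On the event (1), $\bar c_j=c_j$ for all $j$. The sum $\sum_j\bar c_jZ_j$ is sub-Gaussian with variance proxy $\varepsilon^2/(4\kappa^2)$, so it exceeds $\varepsilon/2$ with probability at most $e^{-\kappa^2/2}\le\delta/2$. Also $\sum_j\bar c_j^2/2\le\varepsilon/2$.

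Thus the log-likelihood ratio exceeds $\varepsilon$ with $P_G$-probability at most $\delta$. This gives $P_G(S)\le e^\varepsilon P_{G'}(S)+\delta$ for all $S$. Exchanging $G$ and $G'$ completes the proof. ∎

**Proof of Theorem 4.2.** Assume (1). The claim is trivial if $\xi>1$, so let $\xi\le1$. By definition,
$$e_j=\Lambda\sqrt{1/n+U_{j-1}/w^2}\le\Lambda/\sqrt n+\xi\sqrt{U_{j-1}}.$$
For $j<r$ the function $\phi_j$ vanishes outside $(t-s,t+s)$, so $U_j\le\beta+2e_j$. With $A=\Lambda/\sqrt n+\xi\sqrt\beta$, we get
$$e_1\le A+\xi,\qquad e_{j+1}\le A+\xi\sqrt{2e_j}.$$

We claim that $e_j\le4(A+\xi^{a_j})$. This holds for $j=1$. If it holds for $j$, then
$$e_{j+1}\le A+\xi\sqrt{8A}+\sqrt8\,\xi^{a_{j+1}}\le3A+\xi^2+\sqrt8\,\xi^{a_{j+1}}\le4(A+\xi^{a_{j+1}}).$$
Now apply (1) with $j=r$. ∎

## B Missing Proofs from Section 5

Until the proof of Corollary 5.2, $C$ denotes constants that depend only on $\varepsilon$, and $n\delta\le1$. We use discrete notation. For general messages, read probabilities as densities with respect to the average of $M_{u,j}(N,\pi_{<j})$ over the finitely many lists $N$.

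**Reductions.** Letting each node add its $G_0$-neighbors to its list preserves privacy and the number of rounds. We may therefore take $G_0$ to be empty, and we write $Q$ for the transcript law on the empty graph.

We may also *truncate* a protocol at a stopping time $T$ of its transcript, replacing all messages after round $T$ by a dummy symbol. This is post-processing, so every lemma below also applies to truncations.

**Inputs that are not graphs.** A protocol can be run on any vector $x=(x_u)$ of lists, whether or not they are consistent. Call the transcript law $P_x$. We use the following special cases.

- For a layer $H$, the input $H^\circ$ gives the nodes of $L$ their lists and gives all other nodes $\emptyset$. We set $P_\mu^\circ=\mathbb E_HP_{H^\circ}$.
- $P_{u\leftarrow N}$ is the law when $u$ holds $N$ and all other nodes hold $\emptyset$.

We write $N\sim\mu$ for the list of one node of $L$ in a $\mu$-layer. We set $\Delta(\mu)=\mathrm{TV}(P_\mu^\circ,Q)$, and write $\Delta_T(\mu)$ for the same quantity after truncation at $T$.

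**Hellinger distance.** Let $h^2(P,P')=1-\sum\sqrt{PP'}$. Recall that $h$ is a metric, that $\mathrm{TV}\le\sqrt2\,h$, and that
$$P(S)\le2P'(S)+4h^2(P,P').\tag{2}$$
We use one external result.

**Fact** (Jayram [12]; see also [3]). *Let $\Pi_z$ be the transcript law of a blackboard protocol in which player $u$ holds the bit $z_u$ and has private coins. Let $\mathbf 1_u$ be the input in which only $u$ holds 1. For an absolute constant $C$,*
$$h^2(\Pi_{\mathbf 0},\Pi_{\mathbf 1})\le C\sum_uh^2(\Pi_{\mathbf 0},\Pi_{\mathbf 1_u}).$$

Public coins are handled by averaging over them.

For lists $N,N'$ define
$$\rho_{u,j}^2(N,N')=\min\Big\{1,\ \sum_{i\le j}h^2\big(M_{u,i}(N,\pi_{<i}),\,M_{u,i}(N',\pi_{<i})\big)\Big\}.$$
Then $\rho_{u,j}$ is a pseudometric on lists. It is nondecreasing in $j$, and it is determined *before* round $j$. We write $\rho_u$ for its value at the last round $r$, and set $\rho_{u,r+1}=\rho_u$.

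The first lemma is a standard kind of estimate for Hellinger processes [11]. We include a proof.

**Lemma B.1.** *Let $Y=\sum_u\rho_u^2(x_u,x_u')$.*

*(a) $h^2(P_x,P_{x'})\le12\,\mathbb E_{P_x}\min\{1,Y\}$.*

*(b) If $P_x$ and $P_{x'}$ are $(\varepsilon',\delta')$-indistinguishable, then $\mathbb E_{P_x}Y\le\varepsilon'/2+1+2n\delta'$.*

*Proof.* Write $P=P_x$ and $P'=P_{x'}$, and take expectations under $P$. Let $Z_j=P'(\pi_{\le j})/P(\pi_{\le j})$. Let $g_j$ be the sum over nodes of the squared Hellinger distances in round $j$, and let $A_j=g_1+\dots+g_j$. Messages within a round are independent, so
$$(1-g_j)\sqrt{Z_{j-1}}\le\mathbb E\big[\sqrt{Z_j}\mid\pi_{<j}\big]\le e^{-g_j}\sqrt{Z_{j-1}}.\tag{3}$$

(a) Put $\alpha=\mathbb E\min\{1,A_r\}=\mathbb E\min\{1,Y\}$. Let $S$ be the first $j<r$ with $Z_j>4$ or $A_{j+1}>1$, and let $S=r$ if there is none. By (3), the transcripts truncated at $S$ have squared Hellinger distance
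$$1-\mathbb E\sqrt{Z_S}\le2\,\mathbb EA_S\le2\alpha .$$
Hence $P(Z_S>4)\le\mathbb E(\sqrt{Z_S}-1)^2\le4\alpha$, and $P(S<r)\le5\alpha$. By (2), $P'(S<r)\le18\alpha$. Cauchy–Schwarz now gives
$$\mathbb E\sqrt{Z_r}\ge\mathbb E\sqrt{Z_S}-\sqrt{P(S<r)P'(S<r)}\ge1-12\alpha .$$

(b) By (3), $W=\sqrt{Z_r}\,e^{A_r}$ has expectation at most 1. The event $E=\{Z_r<e^{-\varepsilon'}/2\}$ satisfies $P(E)\le P(E)/2+\delta'$, so $P(E)\le2\delta'$. On $E$ we use $Y\le n$. Off $E$,
$$Y\le A_r\le\varepsilon'/2+\ln(\sqrt2\,W)\le\varepsilon'/2+W.\qquad∎$$

Joining a node $v\in R$ to all of $L$ turns any graph $G$ into a node neighbor. Part (b) therefore gives
$$\mathbb E_{P_G}\sum_{u\in L}\rho_u^2(N_u,N_u\cup\{v\})\le C.\tag{4}$$

Next we show that the lists of $R$ may be erased.

**Lemma B.2.** *If $d=\mathbb E_\mu D\le1$, then $\mathbb E_H\,h^2(P_H,P_{H^\circ})\le Cd\,|L|/m$.*

*Proof.* By Lemma B.1(a), the left side is at most
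$$12\sum_{\emptyset\ne S\subseteq L}\ \sum_{v\in R}\mathbb E_H\Big[\mathbf 1\{N_v=S\}\ \mathbb E_{P_H}\rho_v^2(\emptyset,S)\Big].$$
Fix $S$ of size $k$, and let $H-S$ be $H$ without the edges at $S$. By group privacy,
$$\mathbb E_{P_H}\rho_v^2(\emptyset,S)\le e^{k\varepsilon}\,\mathbb E_{P_{H-S}}\rho_v^2(\emptyset,S)+ke^{k\varepsilon}\delta .$$
The event $N_v=S$ says that $v$ is isolated in $H-S$ and that every node of $S$ chooses $v$. The second condition is independent of $H-S$ and has probability at most $(d/m)^k$.

Adding all edges between $S$ and $R$ to $H-S$ changes the graph at $k$ nodes. Group privacy and Lemma B.1(b) give
$$\mathbb E_{P_{H-S}}\sum_{v\in R\text{ isolated in }H-S}\rho_v^2(\emptyset,S)\le k\varepsilon/2+1+2ke^{k\varepsilon}.$$
Since $m\delta\le1$, the set $S$ contributes at most $(Cd/m)^k$ in total. There are at most $|L|^k/k!$ sets of size $k$. Summing over $k\ge1$ and using $d|L|/m\le1$ proves the lemma. ∎

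It follows that each node's own list is hidden, even though the input of $P_{u\leftarrow N}$ is not a graph. Let $K=2e^\varepsilon$.

**Lemma B.3.** *There are numbers $\delta_{u,N}$ such that $P_{u\leftarrow N}$ and $Q$ are $(\ln K,\delta_{u,N})$-indistinguishable, and such that whenever $\mathbb E_\mu D\le1$,*
$$\sum_{u\in L}\mathbb E_{N\sim\mu}\,\delta_{u,N}\le C\zeta_\mu .$$

*Proof.* Let $P^*$ be the transcript law on the star with center $u$ and leaves $N$. It is $(\varepsilon,\delta)$-indistinguishable from $Q$. By (2) we may take
$$\delta_{u,N}=2\delta+4e^\varepsilon h^2(P^*,P_{u\leftarrow N}).$$
Lemma B.2, applied with $\{u\}$ in place of $L$, bounds the expected Hellinger term by $C\,\mathbb E_\mu D/m$. Now sum over $u$. ∎

Define the *energy at $\nu$* through round $j$ by
$$V_j(\nu)=\sum_{u\in L}\mathbb E_{N\sim\nu,\ v}\ \rho_{u,j}^2(N,N\cup\{v\}),$$
where $v$ is uniform in $R$. It is a function of $\pi_{<j}$ and is nondecreasing in $j$, with $V_0=0$. The next lemma says that small energy hides a layer.

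**Lemma B.4.** *If $\mathbb E_\mu D\le1$, then for every $\nu$ with $\|\mu\|_\nu<\infty$,*
$$\Delta(\mu)^2\le C\big(\|\mu\|_\nu^2\ \mathbb E_QV_r(\nu)+\zeta_\mu\big).$$
*Moreover, $\Delta(\mu)^2\le C(n\,\mu(D>0)^2+\zeta_\mu)$.*

*Proof.* Apply the Fact to the protocol in which a node of $L$ with bit 1 privately samples $N\sim\mu$, and a node with bit 0 uses $\emptyset$. This gives
$$\Delta(\mu)^2\le C\sum_{u\in L}h^2\big(\mathbb E_{N\sim\mu}P_{u\leftarrow N},\,Q\big).\tag{5}$$

Let $\ell_u(N)=P_{u\leftarrow N}(\pi)/Q(\pi)$ on the support of $Q$, and let $\bar\ell_u(N)=\min\{\ell_u(N),K\}$. By Lemma B.3, $P_{u\leftarrow N}$ equals $\bar\ell_u(N)\,Q$ plus a nonnegative measure of mass at most $\delta_{u,N}$. Using $|\sqrt z-1|\le|z-1|$ and the triangle inequality,
$$h\big(\mathbb E_NP_{u\leftarrow N},Q\big)\le\sqrt{\mathbb E_N\delta_{u,N}}+\mathbb E_N\|\bar\ell_u(N)-1\|_{L^2(Q)}.$$

Define the pseudometric $d_u(N,N')=(\mathbb E_Q\,\rho_u^2(N,N'))^{1/2}\le1$. Since $|\bar\ell_u-1|\le(1+\sqrt K)|\sqrt{\ell_u}-1|$, Lemma B.1(a) gives
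$$\|\bar\ell_u(N)-1\|_{L^2(Q)}\le C\,h(Q,P_{u\leftarrow N})\le C\,d_u(\emptyset,N).$$
Substituting into (5),
$$\Delta(\mu)^2\le C\zeta_\mu+C\sum_{u\in L}\big(\mathbb E_{N\sim\mu}\,d_u(\emptyset,N)\big)^2 .$$
The second claim follows because $\mathbb E_{N\sim\mu}\,d_u(\emptyset,N)\le\mu(D>0)$.

For the first, let $v_1,v_2,\dots$ be independent and uniform in $R$. Put $N^k=\{v_1,\dots,v_k\}$ and $g_{u,k}=\mathbb E\,d_u(N^k,N^{k+1})$. By the triangle inequality and Cauchy–Schwarz,
$$\big(\mathbb E_{N\sim\mu}\,d_u(\emptyset,N)\big)^2\le\Big(\sum_k\mu(D>k)\,g_{u,k}\Big)^2\le\|\mu\|_\nu^2\sum_k\nu(k)\,g_{u,k}^2 .$$
By Jensen's inequality, $\sum_u\sum_k\nu(k)g_{u,k}^2\le\mathbb E_QV_r(\nu)$. ∎

Conversely, a layer that is still hidden bounds the energy one round ahead.

**Lemma B.5.** *For every law $\nu$ and every $B>0$, we have $Q(V_1(\nu)>B)\le C/B$. If $\mathbb E_\nu D\le1/2$, then for every stopping time $T$,*
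$$Q\big(V_{T+1}(\nu)>B\big)\le\Delta_T(\nu)+C\big(1/B+\sqrt{\zeta_\nu}\big).$$

*Proof.* Let $H$ be a $\nu$-layer, and put
$$X=\sum_{u\in L}\mathbb E_v\ \rho_{u,T+1}^2(N_u,N_u\cup\{v\}).$$
This is a function of $H$ and $\pi_{\le T}$. By (4), $\mathbb EX\le C$ when the protocol runs on $H$. For $T=0$, the transcript $\pi_0$ is independent of $H$, so $\mathbb EX=\mathbb E_QV_1(\nu)$. Markov's inequality gives the first claim.

For the second claim, let $P^\circ$ be the joint law of $H$ and $\pi=\pi_{\le T}$ when the protocol runs on $H^\circ$. Markov's inequality and Lemma B.2 for the truncated protocol give, for every $z>0$,
$$P^\circ(X>z)\le C/z+C\sqrt{\zeta_\nu}.\tag{6}$$

Define $\ell_u$ as in the last proof, for the truncated protocol. The probability of a transcript is a product of one factor per node. So under $P^\circ$, given $\pi$ with $Q(\pi)>0$, the lists of $L$ are independent. The list of $u$ has density $\ell_u(N)/\mathbb E_{N'\sim\nu}\ell_u(N')$ with respect to its prior. The denominator is positive because $\ell_u(\emptyset)=1$ and $\nu(0)\ge1/2$.

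Call $N$ *atypical* for $u$ if $\ell_u(N)\notin[1/(2K),2K]$, and set
$$\omega(\pi)=\sum_{u\in L}\mathbb E_{N\sim\nu}\big[(1+\ell_u(N))\,\mathbf 1\{N\text{ is atypical for }u\}\big].$$
By Lemma B.3, each of the events $\ell_u(N)>2K$ and $\ell_u(N)<1/(2K)$ has probability at most $2\delta_{u,N}$, under both $Q$ and $P_{u\leftarrow N}$. Hence $\mathbb E_Q\,\omega\le C\zeta_\nu$.

Let $E$ be the set of transcripts with $Q(\pi)>0$, $\omega\le1$ and $V_{T+1}(\nu)>B$. Fix $\pi\in E$. Each denominator above is at most $2K+1$, so typical lists have posterior density at least $c_0=1/(2K(2K+1))$. Atypical lists contribute at most 1 to $V_{T+1}(\nu)$. Given $\pi$, the variable $X$ is therefore a sum of independent $[0,1]$-valued terms with total mean at least $c_0(B-1)$.

We may assume $c_0(B-1)\ge8$, since otherwise the claim holds by enlarging $C$. Chebyshev's inequality then gives $P^\circ(X>c_0B/4\mid\pi)\ge1/2$. By (6),
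$$P^\circ(E)\le C/B+C\sqrt{\zeta_\nu}.$$
Finally, $Q(V_{T+1}(\nu)>B)\le P^\circ(E)+\Delta_T(\nu)+Q(\omega>1)$, and $Q(\omega>1)\le C\zeta_\nu$. ∎

Our last lemma chooses the law $\nu$.

**Lemma B.6.** *Let $1\le a\le2$ and $\mathbb E_\mu D^a\le\eta\le1$. There is a law $\mu'$ with*
$$\|\mu\|_{\mu'}^2\le\eta\qquad\text{and}\qquad\sum_{k\ge1}\mu'(k)\,k^{2a-2}\le\eta .$$

*Proof.* Give each $k\ge0$ the mass $\mu(D>k)(k+1)^{1-a}$. These masses sum to at most $\mathbb E_\mu D\le1$. Add the remaining mass to 0. Both quantities in the statement are then at most
$$\sum_{k\ge0}\mu(D>k)(k+1)^{a-1}=\mathbb E_\mu\sum_{i=1}^Di^{a-1}\le\mathbb E_\mu D^a.\qquad∎$$

**Proof of Theorem 5.1.** Each claim is trivial unless the quantity in parentheses is at most $1/2$, so assume that it is. In particular $\mathbb E_\mu D\le1/2$. Lemma B.2 gives $\mathrm{Adv}\le\Delta(\mu)+C\sqrt{\zeta_\mu}$, and it remains to bound $\Delta(\mu)$. Part (c) is now the second claim of Lemma B.4.

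For (a) and (b), let $\eta>0$ be the quantity in parentheses and set $B=\eta^{-1/3}$. Given $\nu$ and $j$, let $T$ be the largest $i\le j$ with $V_i(\nu)\le B$. This is a stopping time, because $V_{i+1}$ is determined by $\pi_{\le i}$. The protocol truncated at $T$ has energy at most $B$. On the event $T=j$, truncation does not change the first $j$ rounds. Therefore
$$\Delta_j(\mu)\le\Delta_T(\mu)+Q(T<j).\tag{7}$$

*Part (a).* We show by induction on $j$ that $\Delta_j(\mu)\le Cj\eta^{1/3}$ for every law $\mu$ with $\mathbb E_\mu D^{a_j}\le\eta$. Take $\nu=\mu'$ from Lemma B.6 with $a=a_j$. Lemma B.4 for the truncated protocol gives
$$\Delta_T(\mu)\le C\sqrt{B\eta+\eta}\le C\eta^{1/3}.$$
The event $T<j$ is the event $V_j(\nu)>B$. For $j=1$, Lemma B.5 bounds its probability by $C\eta^{1/3}$.

For $j\ge2$ we have $2a_j-2=a_{j-1}\ge1$, so $\mathbb E_\nu D\le\mathbb E_\nu D^{a_{j-1}}\le\eta$. Lemma B.5 at the constant time $j-1$, together with (7), gives
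$$\Delta_j(\mu)\le\Delta_{j-1}(\nu)+C\eta^{1/3}.$$
The induction hypothesis applies to $\nu$, which completes the step.

*Part (b).* Apply Lemma B.6 repeatedly with $a=2$, setting $\mu_0=\mu$ and $\mu_{i+1}=\mu_i'$. All these laws have second moment at most $\eta$, and so does
$$\nu=\sum_{i\ge1}2^{-i}\mu_i .$$
We have $\|\mu_i\|_\nu^2\le2^{i+1}\eta$ for all $i\ge0$. Since $\|\cdot\|_\nu$ is a weighted Euclidean norm of the sequence of tail probabilities,
$$\|\nu\|_\nu\le\sum_{i\ge1}2^{-i}\,2^{(i+1)/2}\sqrt\eta\le4\sqrt\eta .$$
Take $j=r$. Lemma B.4 now bounds both $\Delta_T(\mu)$ and $\Delta_T(\nu)$ by $C\eta^{1/3}$. By Lemma B.5,
$$Q(T<r)=Q(V_{T+1}(\nu)>B)\le C\eta^{1/3},$$
and (7) finishes this part.

*Part (d).* Here $Q=P_{G_0}$. By Lemma B.4 and Jensen's inequality, it suffices to show that $\mathbb E_{G_0}\mathbb E_QV_r(\lambda)\le C$.

A node $u\in L$ has no edges in $G_0$. Hence $G_0=G_0-u$, and $\rho_u$ is the pseudometric of the original protocol. Extending the sum from $L$ to $L_0$,
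$$\mathbb E_{G_0}\mathbb E_QV_r(\lambda)\le\sum_{u\in L_0}\mathbb E_{G_0,\,N\sim\lambda,\,v}\ \mathbb E_{P_{G_0-u}}\,\rho_u^2(N,N\cup\{v\}).$$
The pair $(G_0-u,N)$ has the same law as $(G_0-u,N_u)$, where $N_u$ is the list of $u$ in $G_0$. Also $G_0-u$ and $G_0$ are node neighbors. The right side is therefore at most
$$e^\varepsilon\,\mathbb E_{G_0,v}\,\mathbb E_{P_{G_0}}\sum_{u\in L_0}\rho_u^2(N_u,N_u\cup\{v\})+n\delta .$$
This is at most $C$ by (4), applied to the original protocol and $L_0$. ∎

**Proof of Corollary 5.2.** For the upper bound, run NARROW with $t=2s$. The cases $s<2r$ and $\xi>1$ are trivial. Otherwise use Theorem 4.2 with $\beta\le F(s)$ and $8\xi\sqrt\beta\le\beta+16\xi^2$.

For the lower bound, let $|L|=|R|=\lfloor n/2\rfloor$ and $p=c_1\max\{s^{-a_r},n^{-1/2}\}$, for a small constant $c_1$. Let $D=\lceil6s\rceil$ with probability $p$, and $D=0$ otherwise.

If the first term attains the maximum, then $\mathbb ED^{a_r}\le49c_1$. Otherwise $np^2+\mathbb ED\le c_1^2+7c_1$. In both cases Theorem 5.1, with $G_0$ empty, gives $\mathrm{Adv}\le1/10$ for small $c_1$ and large $n$.

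Among $D$ draws from $R$, the expected number of repeats is at most $D^2/m=o(D)$. So a node with $D>0$ has degree at least $3s$ with probability $1-o(1)$. Since $np\to\infty$, the layer has $F(3s)\ge p/3$ with probability $1-o(1)$. The empty graph has $F(s)=0$. Error below $p/12$ would therefore give $\mathrm{Adv}\ge1/3-o(1)$, a contradiction. ∎

## C Missing Proofs from Section 6

Constants here may depend on $\varepsilon$, $\tau$, and on $r$ when it is finite. Put
$$\gamma=\tau-1,\qquad b=\min\{a_r,\,1+\gamma/2\},\qquad s_*=n^{1/(2b)}.$$
If $\tau<\tau_r$, then $\gamma<b<2$ and $s_*^{\gamma-b}=n^{-e(\tau,r)}$.

Let $p(s)$ denote the quantity $p_r$ in the copy of NARROW at scale $s$. By Theorem 4.2, with probability $1-o(1)$, every scale with $F(s)=O(s^{-\gamma})$ satisfies
$$|\hat F_s-p(s)|=\tilde O(n^{-1/2}+s^{-b}).\tag{8}$$

**Proof of Theorem 6.2(i).** We have $F(3s_0)\le p(s_0)\le F(2s_0)$, so $p(s_0)=\Theta(s_0^{-\gamma})$. The error in (8) is $o(s_0^{-\gamma})$, because $\gamma<b$ and $s_0^\gamma=O(n^{2/5})$. Thus $\ln\hat F_{s_0}=-\gamma\ln s_0+O(1)$. ∎

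**Proof of Theorem 6.2(ii).** The final query at scale $s$ is $\psi(x/s)$, where $\psi(y)=\mathrm{clip}(2r(y-2))$. Consider the scales $n^{1/6}\le s\le n^{2/5}$. Degrees in $R$ are binomial with bounded mean, so with probability $1-o(1)$ none reaches $n^{1/6}$.

For a node of $L$,
$$\mathbb E\,\psi(D/s)=\int\psi'(y)\,\mu_\tau(D>sy)\,dy=s^{-\gamma}(1+O(1/s))\int\psi'(y)\,y^{-\gamma}dy .$$
Repeated draws can only lower the node's value, and only when $D>2s$. The query equals 1 from degree $3s$ on, so the loss is at most $2r/s$ times the number of repeats among the first $3s$ draws. Repeats therefore change the expectation by a relative $\tilde O(s/n)=\tilde O(1/s)$.

Let $q=\frac{|L|}{n}\int\psi'(y)y^{-\gamma}dy$. It is $\Theta(1)$ and does not depend on $s$. Since $ns^{-\gamma}\ge n^{1/5}$, Chernoff bounds show that with probability $1-o(1)$, at all these scales,
$$F(s)=O(s^{-\gamma}),\qquad p(s)=qs^{-\gamma}\Big(1+\tilde O\big(1/s+\sqrt{s^\gamma/n}\big)\Big).$$
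Combining this with (8),
$$\hat F_s=qs^{-\gamma}\Big(1+\tilde O\big(s^{\gamma}n^{-1/2}+s^{\gamma-b}\big)\Big).\tag{9}$$

At $s_0$, equation (9) gives $|\tilde\tau-\tau|=O(1/\log n)$. Hence $s_1=\Theta(s_*)$. The condition $2<\tau<\tau_r$ forces $3/2\le b<2$, so $s_1$ and $2s_1$ lie in the range of (9). At both scales the relative error is $\tilde O(n^{-e(\tau,r)})$. Therefore
$$\hat F_{s_1}/\hat F_{2s_1}=2^\gamma\big(1+\tilde O(n^{-e(\tau,r)})\big).\qquad∎$$

**Proof of Theorem 6.2(iii) and (iv).** Since $\mu_\tau(k)=\int_{k+1}^{k+2}(\tau-1)x^{-\tau}dx$, differentiating in $\tau$ gives, for $0<\theta\le1$,
$$|\mu_\tau(k)-\mu_{\tau+\theta}(k)|\le C\theta\,(k+1)^{-\tau}\ln(k+2).\tag{10}$$
Let $\lambda(k)=\min\{\mu_\tau(k),\mu_{\tau+\theta}(k)\}$ for $k\ge1$, with the remaining mass at 0. Fix a cutoff $s$ and either exponent $\tau'\in\{\tau,\tau+\theta\}$. We generate $\mathcal G(n,\tau')$ in three stages.

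0. Draw a $\lambda$-layer. This stage is the same for both exponents.
1. On the nodes of $L$ that drew 0, add a layer with law $\mu^{(1)}$. Here $\mu^{(1)}(k)=(\mu_{\tau'}(k)-\lambda(k))/\lambda(0)$ for $1\le k\le s$, and the remaining mass is at 0.
2. On the nodes that drew 0 twice, add a layer with law $\mu^{(2)}$. Here $\mu^{(2)}(k)=(\mu_{\tau'}(k)-\lambda(k))/(\lambda(0)\mu^{(1)}(0))$ for $k>s$, and the remaining mass is at 0.

Both denominators are at least $\mu_{\tau'}(0)\ge1/2$. So for $k\ge1$, both $\mu^{(1)}(k)$ and $\mu^{(2)}(k)$ are at most twice the right side of (10). By convexity and the triangle inequality, it suffices to bound the expected value of $\mathrm{Adv}$ for stages 1 and 2, with the earlier stages as the base graph.

For (iv), take $s=\infty$, so that stage 2 is empty. Since $\tau>a_r+1$, (10) gives $\mathbb E_{\mu^{(1)}}D^{a_r}\le C\theta$. Apply Theorem 5.1(a), or 5.1(b) if $r=\infty$. For a small constant $\theta$ the two transcript laws stay within distance $1/2$, so no estimator converges in probability to the true exponent under both.

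For (iii), take $s=s_*$, so that $\theta=s^{\gamma-b}/\ln^2n$. In stage 2 the mean is $O(\theta)=o(1)$, because $\tau>2$. Also
$$n\,\mu^{(2)}(D>0)^2\le Cn\,(\theta s^{-\gamma}\ln n)^2=C/\ln^2n .$$
By Theorem 5.1(c), this stage contributes $o(1)$.

In stage 1 the mean is again $o(1)$, and there are two cases.

*Case 1: $b=a_r$.* Then $r$ is finite, and
$$\mathbb E_{\mu^{(1)}}D^{a_r}\le C\theta\ln n\sum_{1\le k\le s}k^{b-\gamma-1}\le C\theta s^{b-\gamma}\ln n=C/\ln n .$$
By Theorem 5.1(a), the stage contributes $o(1)$.

*Case 2: $b=1+\gamma/2$.* Since $\theta\ln n\to0$, we have $\lambda(k)\ge(k+1)^{-\tau}/C$ for $k\le s$. Also $\mu^{(1)}(D>k)\le C\theta(k+1)^{-\gamma}\ln n$, and this probability vanishes for $k\ge s$. Hence
$$\|\mu^{(1)}\|_\lambda^2\le C\theta^2\ln^2n\sum_{0\le k\le s}(k+1)^{1-\gamma}\le C\theta^2s^{2-\gamma}\ln^2n=C/\ln^2n .$$
By Theorem 5.1(d), the stage contributes $o(1)$. ∎
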